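# Noisy blocks in linear systems: The minimax cost of treating noise as missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to handle unreliable sensor readings is to delete every block whose reported noise level exceeds a threshold, and then run a missing-data solver such as $\ell$-tuple mSGD. We determine how much this loses. We study streaming least squares in fixed dimension, with at least two tuples per row. Noise levels are i.i.d., independent of the data, and have a known law. The noise may be biased and correlated, but it is *local*: it does not react to the levels of other tuples. Under fourth-moment and conditioning bounds, we find the minimax error up to constants for every law of the levels and every screening rule. If a fraction $\tau^\beta$ of the tuples have level at most $\tau$, the best squared error from $k$ rows and a fixed number $r$ of thresholds has order $k^{-2/(2+\beta+\beta/r)}$. Over all methods it has order $(\log^{1+\beta}k/k)^{2/(2+\beta)}$. An SGD method with signed weights attains these rates. Thus $\ell$-tuple mSGD is optimal once the mask is formed, but forming a single mask loses a power of $k$. This loss persists for consistent systems with more than $2+4/\beta$ tuples.

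## I. Introduction

Data often goes missing because an analyst removes it. A wearable sensor, for instance, may send a block of measurements together with a number describing how noisy they are. Rejecting many blocks leaves little data, while accepting many lets in errors that need not average out.

Huynh, Ma, and Strand [1] introduced $\ell$-tuple mSGD for linear systems with missing blocks, extending the mSGD method of Ma and Needell [2]. In their application to glucose monitoring, the mask comes from thresholding a reported noise level. They leave the trade-off between noise and missing data as future work, without fixing a noise model.

Much is known when the retained entries are exact [3], [4], [5], [6]. In particular, Wang et al. [5] show that a factor $p^{-2}$ is unavoidable when entries are kept with probability $p$ and the covariance is unknown. When whole samples have known quality, discarding those beyond a threshold also has theoretical support [7]. For known per-sample contamination rates, Chaudhuri, Li, and Courtade [8] prove that one threshold is minimax optimal for mean estimation and Gaussian regression in fixed dimension. Cellwise weights [9] and cellwise contamination [10], [11] have been studied too. To our knowledge, the best use of a separate noise bound for each block has not been determined.

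In this paper we formulate a model for this question and solve it up to constants. Theorem III.1 gives matching upper and lower bounds for every law of the noise levels and every screening rule. Suppose the noise is local and a fraction $\tau^\beta$ of the tuples have level at most $\tau$. Theorem IV.1 then gives these minimax squared errors.

| Use of the noise levels | Order of the error | Uniform levels ($\beta=1$) |
|---|---|---|
| One threshold, as in [1] | $k^{-1/(1+\beta)}$ | $k^{-1/2}$ |
| A fixed number $r$ of thresholds | $k^{-2/(2+\beta+\beta/r)}$ | $k^{-2r/(3r+1)}$ |
| Unrestricted | $(\log^{1+\beta}k/k)^{2/(2+\beta)}$ | $(\log^2k/k)^{2/3}$ |

The hard instances behind the table are inconsistent systems. Theorem V.1 proves the first and last lines for consistent systems with more than $2+4/\beta$ tuples. We also show that locality is the source of the gain: without it, one threshold is optimal.

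## II. Background

We first recall the update to be generalized and the testing bound used throughout.

### A. SGD for Tuple-Missing Data

Rows $(a,y)\in\mathbb R^n\times\mathbb R$ arrive independently from a common law. We seek the minimizer $x_\star$ of
$$F(x)=\tfrac12\mathbb E(a^Tx-y)^2,\qquad \nabla F(x)=\Sigma(x-x_\star),\qquad \Sigma=\mathbb E\,aa^T.$$
The system is *consistent* if $y=a^Tx_\star$ almost surely. Vectors in $\mathbb R^n$ are split into $N=n/\ell\ge2$ tuples of length $\ell$, indicated by subscripts.

Let $z_j$ be the reading of $a_j$, and let $D_j\sim\mathrm{Bernoulli}(p)$ indicate that it is kept. Tuple $j$ of the update direction in [1] can be written as
$$h_\ell(x)_j=\frac{D_j}{p}z_j(z_j^Tx_j-y)+\sum_{i\ne j}\frac{D_jD_i}{p^2}z_jz_i^Tx_i.\tag{1}$$
It is unbiased for $\nabla F(x)$ when $z=a$.

### B. Two-Point Lower Bounds

Suppose two instances have solutions at distance $d$, and the laws of one observed row have Kullback–Leibler divergence at most $K$. Le Cam's method and the Bretagnolle–Huber inequality [12, Ch. 2] show that every estimator based on $k$ rows satisfies
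$$\mathbb E\|\hat x-x_\star\|^2\ge \tfrac18d^2\exp(-kK)\tag{2}$$
on one of the two instances.

We also use $\mathrm{KL}\le\chi^2$. For centered Gaussians with covariances $C_\pm\succeq\lambda I$ and $D=C_+-C_-$, the two divergences sum to
$$\tfrac12\operatorname{tr}(C_-^{-1}DC_+^{-1}D)\le\|D\|_F^2/(2\lambda^2).\tag{3}$$

## III. Main method

Fix $M\ge\sqrt{2n}$, $B\ge2n$ and $0<\mu\le1/4$. These numerical restrictions leave room for our examples. Let $\pi$ be a known law on $[0,1]$ and put $p(\tau)=\pi([0,\tau])$.

**Definition III.1 (noisy tuples).** Each row has levels $\mathbf s=(s_1,\dots,s_N)$, which are i.i.d. with law $\pi$ and independent of $(a,y)$. Its readings are $z_j=a_j+e_j$. An *instance* is a joint law of these variables with
$$\mathbb E\|a\|^4,\ \mathbb Ey^4\le M^4,\qquad \Sigma\succeq\mu I,\qquad \|x_\star\|^2\le B,\qquad \mathbb E[\|e_j\|^4\mid\mathbf s]\le s_j^4.$$
The instance is *local* if, for each set $J$ of tuples, the conditional law of $(a,y,(e_j)_{j\in J})$ given $\mathbf s$ depends only on $(s_j)_{j\in J}$. It is *strongly local* if $e_j=\varphi_j(\omega,s_j)$, where $(\omega,a,y)$ is independent of $\mathbf s$.

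Strongly local instances are local. The variable $\omega$ may contain the true row and disturbances shared by all sensors. Calibration errors and correlated artifacts are therefore allowed.

**Definition III.2 (screening rule).** A rule is a measurable map $q:[0,1]\to\mathbb R\cup\{\bot\}$ with $\pi(q\ne\bot)>0$. From each row the solver receives $y$, all *reports* $q(s_j)$, and those $z_j$ for which $q(s_j)\ne\bot$.

The *full rule* is $q(s)=s$. A rule with thresholds $\tau_1>\dots>\tau_r$ reports $\bot$ when $s>\tau_1$, and otherwise reports the largest $i$ with $s\le\tau_i$. The rule may depend on $k$, but it is the same for all tuples. Its minimax error from $k$ independent rows is
$$\mathcal E_k(q)=\inf_{\hat x}\ \sup_{\text{local instances}}\mathbb E\|\hat x-x_\star\|^2.$$

### A. Main Result

Let $s,t$ be independent with law $\pi$. Let $H_q\subset L^2(\pi\otimes\pi)$ consist of the functions of $(q(s),q(t))$ that vanish when either report is $\bot$. Norms of functions are $L^2$ norms. The orthogonal projection $\Pi$ onto $H_q$ takes the conditional expectation given both reports and sets it to zero on deleted pairs.

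A *weight* is a symmetric $w\in H_q$ with $\mathbb Ew=1$. It may take negative values. With $\bar w(s)=\mathbb E_t\,w(s,t)$, define
$$h_w(x)_j=\bar w(s_j)\,z_j(z_j^Tx_j-y)+\sum_{i\ne j}w(s_j,s_i)\,z_jz_i^Tx_i.\tag{4}$$
The solver can compute this from what it receives. Let $\mathcal W=\{x:\|x\|^2\le B\}$. Starting at $x^1=0$, and using a new row at each step, we iterate
$$x^{i+1}=\mathcal P_{\mathcal W}\big(x^i-\alpha_ih_w(x^i)\big),\qquad\alpha_i=\frac2{\mu(i+1)},\tag{5}$$
where $\mathcal P_{\mathcal W}$ is the projection onto $\mathcal W$. Finally, put
$$b(w)=2\,\mathbb E\big[s|\bar w(s)|\big]+\mathbb E\big[st|w(s,t)|\big],\qquad \Phi_k(q)=\inf_w\Big\{b(w)+\frac{\|w\|}{\sqrt k}\Big\}.$$

**Theorem III.1.** *For every law $\pi$, rule $q$ and $k\ge1$,*
$$c\min\{1,\Phi_k(q)^2\}\le\mathcal E_k(q)\le C\min\{1,\Phi_k(q)^2\}.$$
*Here $c>0$ is absolute and $C$ depends only on $N,M,B,\mu$.*

We analyze (5), construct pairs of hard instances, and then match the two by duality.

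**Lemma III.1.** *Let $K=\sqrt N(1+\sqrt{NB})$. For every weight $w$ and every local instance,*
$$\mathbb E\|x^{k+1}-x_\star\|^2\le\frac{64M^4K^2}{\mu^2}\Big(b(w)^2+\frac{\|w\|^2}{k}\Big).$$

*Proof.* For $i\ne j$, locality gives
$$\mathbb E[z_jz_i^T\mid\mathbf s]-\Sigma_{ji}=U_{ji}(s_j)+U_{ij}(s_i)^T+\mathbb E[e_je_i^T\mid\mathbf s],$$
where $U_{ji}(s_j)=\mathbb E[e_ja_i^T\mid\mathbf s]$. The three terms have norms at most $Ms_j$, $Ms_i$ and $s_js_i$. The first two depend on one level each, so in their weighted averages $w$ can be replaced by $\bar w$. Hence
$$\big\|\mathbb E[w(s_j,s_i)z_jz_i^T]-\Sigma_{ji}\big\|\le Mb(w).$$

Given $\mathbf s$, the biases of $z_jz_j^T$ and $z_jy$ are at most $3Ms_j$. After weighting by $\bar w(s_j)$ and averaging, they are at most $2Mb(w)$. Since $\sum_i\|x_i\|\le\sqrt{NB}$ on $\mathcal W$,
$$\|\mathbb Eh_w(x)-\nabla F(x)\|\le b_0:=2MKb(w).$$

The conditional $L^4$ norms of $z_j$ and $y$ are at most $2M$, and $\|\bar w\|\le\|w\|$. The Hölder and Minkowski inequalities therefore give
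$$\mathbb E\|h_w(x)\|^2\le G:=16M^4K^2\|w\|^2.$$

Put $d_i=\mathbb E\|x^i-x_\star\|^2$. The projection is nonexpansive and $2b_0u\le\mu u^2+b_0^2/\mu$ for all real $u$, so
$$d_{i+1}\le(1-\alpha_i\mu)d_i+\alpha_ib_0^2/\mu+\alpha_i^2G.$$
Multiplying by $i(i+1)$ yields
$$i(i+1)d_{i+1}\le(i-1)i\,d_i+(2ib_0^2+4G)/\mu^2.$$
Summing over $i\le k$ gives $d_{k+1}\le(b_0^2+4G/k)/\mu^2$. ∎

Call measurable functions $(f,g,R)$ *admissible* if $|f(s)|\le s$, $|g(t)|\le t$ and $|R(s,t)|\le st$. They describe how noise can conceal a correlation of size $\delta$ between two tuples. The part left unconcealed is
$$\Delta(s,t)=\delta-f(s)-g(t)+R(s,t).$$

**Lemma III.2.** *For $0<\delta\le1$ and admissible $(f,g,R)$,*
$$\mathcal E_k(q)\ge c\,\delta^2\exp(-k\|\Pi\Delta\|^2),$$
*with $c>0$ absolute. The instances used have bounded rows and $\|e_j\|\le s_j$ surely. They can be taken strongly local if*
$$R(s,t)=st\,\mathbb E[\xi_1(\omega,s)\xi_2(\omega,t)]\tag{6}$$
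*for mean-zero variables $\xi_1,\xi_2$ bounded by $1$ in absolute value.*

*Proof.* We use only the first coordinates of tuples 1 and 2, and call them $a_1,a_2$. All other coordinates are independent uniform signs, read exactly.

For $|\psi|\le1/2$, let $Q(\psi,\cdot)$ be the quantile function of the density $(1+\psi z)/2$ on $[-1,1]$. Implicit differentiation gives
$$|\partial_\psi Q|=\frac{1-Q^2}{2(1+\psi Q)}\le1.$$

Let $y,\varepsilon_1,\varepsilon_2$ be uniform signs and $V_1,V_2$ uniform on $[0,1]$, independent of each other and of $\mathbf s$. Given $\mathbf s$, and independently of these variables, draw uniform signs $\xi_1,\xi_2$ with
$$s_1s_2\,\mathbb E[\xi_1\xi_2\mid\mathbf s]=R(s_1,s_2).$$
Take them independent if $s_1s_2=0$. If (6) holds, use the variables given there instead.

With $c_0=1/10$, set
$$\begin{aligned}
\psi_1^0&=c_0(y+\varepsilon_1+\delta\varepsilon_2),&\qquad\psi_1&=\psi_1^0+c_0\big(s_1\xi_1-f(s_1)\varepsilon_2\big),\\
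\psi_2^0&=c_0\varepsilon_2,&\psi_2&=\psi_2^0+c_0\big(s_2\xi_2-g(s_2)\varepsilon_1\big).
\end{aligned}$$
All four lie in $[-1/2,1/2]$. Define $a_j=Q(\psi_j^0,V_j)$ and $z_j=Q(\psi_j,V_j)$. Then $|e_j|\le s_j/5$. The noise is local, and it is strongly local under (6). This is instance $+$. Instance $-$ is obtained by negating both $a_2$ and $z_2$.

Given $y$ and $\mathbf s$, the density of $(z_1,z_2)$ in instance $\pm$ is exactly
$$\tfrac14\mathbb E\big[(1+\psi_1z_1)(1\pm\psi_2z_2)\mid y,\mathbf s\big]=\tfrac14\big(1+c_0yz_1\pm c_0^2\Delta(s_1,s_2)z_1z_2\big).\tag{7}$$
If either tuple is deleted, the last term integrates to zero and the observed laws coincide. Otherwise, conditioning on the reports in place of $\mathbf s$ replaces $\Delta$ by $\Pi\Delta$, because (7) is affine in $\Delta$. Since $|\Delta|\le4$, the density is at least $1/8$. For one observed row it follows that
$$\mathrm{KL}\le\chi^2\le8c_0^4\|\Pi\Delta\|^2\le\|\Pi\Delta\|^2.$$

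The density of $(a_1,a_2)$ given $y$ is (7) with $\Delta=\delta$. Writing $\rho=c_0^2\delta/3$, on these two coordinates we have
$$\Sigma=\frac13\begin{pmatrix}1&\pm\rho\\ \pm\rho&1\end{pmatrix},\qquad \mathbb E[ay]=\frac{c_0}3\begin{pmatrix}1\\0\end{pmatrix},\qquad x_\star=\frac{c_0}{1-\rho^2}\begin{pmatrix}1\\ \mp\rho\end{pmatrix}.$$
Both instances satisfy Definition III.1, and their solutions are at least $2c_0^3\delta/3$ apart. Now apply (2). ∎

The last step follows the duality between linear estimators and two-point bounds developed by Donoho [13].

*Proof of Theorem III.1.* The upper bound follows from Lemma III.1, or from the estimate $\hat x=0$ when $\Phi_k(q)>1$.

For the lower bound, let $\delta=\min\{1,\Phi_k(q)\}$. It is positive because every weight has $\|w\|\ge1$. Consider
$$\mathcal K=\big\{\Pi\big(f(s)+g(t)-R(s,t)\big)+D:\ (f,g,R)\text{ admissible},\ D\in H_q,\ \|D\|\le k^{-1/2}\big\}.$$
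This is a continuous linear image of a closed, bounded, convex subset of a Hilbert space. It is therefore convex and weakly compact. Its support function at $w\in H_q$ is
$$J(w)=\mathbb E\big[s|\mathbb E_tw|\big]+\mathbb E\big[t|\mathbb E_sw|\big]+\mathbb E\big[st|w|\big]+\|w\|/\sqrt k.$$

Suppose $\delta\Pi1\notin\mathcal K$. Separation gives $w\in H_q$ with $\delta\,\mathbb Ew>J(w)\ge0$, and we rescale so that $\mathbb Ew=1$. The function $J$ is convex and invariant under exchanging $s$ and $t$, so symmetrizing $w$ does not increase it. We obtain a weight with
$$b(w)+\|w\|/\sqrt k<\delta\le\Phi_k(q),$$
a contradiction.

Thus some admissible triple has $\|\Pi\Delta\|\le k^{-1/2}$, and Lemma III.2 completes the proof. ∎

### B. Relation to $\ell$-tuple mSGD

In this subsection, the constants in $\asymp$ depend only on $N,M,B,\mu$.

For one threshold $\tau$, the only weight is $w=\mathbf 1\{s,t\le\tau\}/p(\tau)^2$, and (4) reduces exactly to (1). With $m=\mathbb E[s\mid s\le\tau]$, we have $b(w)=2m+m^2$ and $\|w\|=1/p(\tau)$. This proves the following.

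**Corollary III.1.** *For one threshold $\tau$,*
$$\mathcal E_k(q)\asymp\min\Big\{1,\ m^2+\frac1{p(\tau)^2k}\Big\},$$
*and $\ell$-tuple mSGD, run as in (5), attains this order.*

At $m=0$ this agrees with the known factor $p^{-2}$ [5]. The next example shows what the deleted tuples are worth.

**Corollary III.2.** *Suppose each tuple has level $0$ with probability $p\in(0,1/2]$ and level $\sigma\in(0,1]$ otherwise. Under the full rule,*
$$\mathcal E_k(q)\asymp\min\Big\{\frac1{p^2k},\ \ \sigma^2+\frac1k,\ \ \sigma^4+\frac1{pk}\Big\}.$$

*Proof.* Let $m_0,m_1,m_2$ be the signed masses that $w\,d(\pi\otimes\pi)$ gives to $(0,0)$, $(0,\sigma)$ and $(\sigma,\sigma)$. Then $m_0+2m_1+m_2=1$, and
$$b(w)=2\sigma|m_1+m_2|+\sigma^2|m_2|,\qquad \|w\|\asymp\frac{|m_0|}p+\frac{|m_1|}{\sqrt p}+|m_2|.$$
The choices $(1,0,0)$, $(0,0,1)$ and $(0,1,-1)$ give the three upper bounds.

Conversely, $|m_0|\ge1/4$ forces the first term. The inequality $|m_1+m_2|\ge1/8$, together with $\|w\|\ge1$, forces the second. In the remaining case $|m_2|\ge1/2$ and $|m_1|\ge3/8$, which forces the third. ∎

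The first two terms correspond to deleting the noisy tuples and to trusting them. The third estimates a cross moment by

$$\text{(clean, noisy)}+\text{(noisy, clean)}-\text{(noisy, noisy)}.$$

The first-order biases cancel, and two clean tuples never have to occur in the same row. This cancellation needs locality.

**Proposition III.1.** *Let $\tau_*=\min\{\tau:\tau p(\tau)\ge k^{-1/2}\}$. Over all instances, local or not, the minimax error under the full rule has order $\tau_*^2$. It is attained by $\ell$-tuple mSGD with threshold $\tau_*$.*

*Proof.* For retained tuples, all conditional biases in the proof of Lemma III.1 are at most $3M\tau_*$, without using locality. That proof therefore applies with $2\tau_*$ in place of $b(w)$. Also $\|w\|/\sqrt k\le\tau_*$, which gives the upper bound.

For the lower bound, use the construction of Lemma III.2 with $\delta=\tau_*$, $R=0$ and $f(s_1)=\delta\mathbf 1\{s_1\ge\delta\}$. Replace $g(s_2)$ by $\delta\mathbf 1\{s_1<\delta\le s_2\}$, which affects only locality. Now $\Delta=\delta\mathbf 1\{s_1,s_2<\delta\}$. By minimality of $\tau_*$, we have $\|\Delta\|=\delta\,\pi([0,\delta))\le k^{-1/2}$. ∎

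## IV. Explicit rates

From now on $p(\tau)=\tau^\beta$ with $\beta>0$, and $k$ is sufficiently large. Constants may also depend on $\beta$, and on $r$ when $r$ is fixed.

**Theorem IV.1.** *(i) For fixed $r\ge1$, over all rules with at most $r+1$ reports, counting $\bot$,*
$$\inf_q\mathcal E_k(q)\asymp k^{-2/(2+\beta+\beta/r)}.$$
*(ii) Over all rules,*
$$\inf_q\mathcal E_k(q)\asymp\Big(\frac{\log^{1+\beta}k}{k}\Big)^{2/(2+\beta)}.$$
*Iteration (5) attains (i) with $r$ thresholds and (ii) with $O(\log k)$ thresholds. Both lower bounds hold already for bounded rows and strongly local noise with $\|e_j\|\le s_j$.*

The weight below is Smolyak's sparse-grid combination [14] applied to thresholds. Multi-index Monte Carlo [15] uses the same idea for discretization levels. Genans and Scornet [16] use a different signed combination, across missingness rates, to reduce imputation bias.

*Proof.* **Upper bounds.** For $0<\theta\le1/2$, take $\tau_i=\theta^i$ and $\chi_i(s)=\mathbf 1\{s\le\tau_i\}/p(\tau_i)$. With indices $i,j\ge1$, set
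$$w(s,t)=\sum_{i+j=r+1}\chi_i(s)\chi_j(t)-\sum_{i+j=r}\chi_i(s)\chi_j(t).\tag{8}$$
Then $\mathbb Ew=1$ and $\bar w=\chi_r$. Hence
$$b(w)\le2\theta^r+(2r-1)\theta^r\le3r\theta^r.$$

We have $\mathbb E\chi_i\chi_{i'}=\theta^{-\beta\min(i,i')}$. So two terms of (8) with $i+j=i'+j'=m$ have inner product $\theta^{-\beta(m-|i-i'|)}$. Summing the geometric series gives
$$\|w\|^2\le\frac{8r\,\theta^{-\beta(r+1)}}{1-2^{-\beta}}.$$
By Lemma III.1, the error is at most a constant, independent of $r$, times
$$r^2\theta^{2r}+r\theta^{-\beta(r+1)}/k.$$
For (i), take $\theta=k^{-1/(2r+\beta r+\beta)}$. For (ii), take $\theta=1/2$ and $r=\lceil\log_2(k\log k)/(2+\beta)\rceil$.

**Lower bound in (i).** Among sets of a given $\pi$-measure, an interval starting at $0$ has the smallest mean. Consequently, whenever $\pi(S)>0$,
$$\pi(S)\le(1+1/\beta)^\beta\,\mathbb E[s\mid S]^\beta\le3\,\mathbb E[s\mid S]^\beta.\tag{9}$$

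Ignore reports of probability zero, and let $\sigma(s)=\mathbb E[s\mid q(s)]$. Put $\delta=k^{-1/(2+\beta+\beta/r)}$. For $\lambda\in[0,1]$, define
$$f(s)=\frac{\delta s}{\sigma(s)}\mathbf 1\{\sigma(s)\ge\delta^\lambda\},\qquad g(t)=\frac{\delta t}{\sigma(t)}\mathbf 1\{\sigma(t)\ge\delta^{1-\lambda}\},\qquad R=\frac{f(s)g(t)}\delta.$$
This triple is admissible. It satisfies (6) with $\xi_1=\varepsilon\delta^{\lambda-1}f(s)/s$ and $\xi_2=\varepsilon\delta^{-\lambda}g(t)/t$, where $\varepsilon$ is a shared uniform sign. Since $\Delta=\delta(1-f/\delta)(1-g/\delta)$, conditioning on the reports gives
$$\|\Pi\Delta\|^2\le\delta^2\,\pi(\sigma<\delta^\lambda)\,\pi(\sigma<\delta^{1-\lambda}).$$

Write the at most $r+1$ values of $\sigma$ as $\delta^{\gamma_i}$, with $\gamma_0$ the smallest exponent. Then $\delta^{\gamma_0}\ge\mathbb Es=\beta/(1+\beta)$. Hence $\delta^{-\beta\gamma_0}\le3$, and $0\le\gamma_0<1$ for large $k$.

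If every $\gamma_i\le1$, choose $\lambda=1$, which makes $\Pi\Delta=0$. Otherwise let $\Gamma(\lambda)=\min\{\gamma_i:\gamma_i>\lambda\}$. By (9),
$$\pi(\sigma<\delta^\lambda)\le3\delta^{\beta\Gamma(\lambda)}.$$
The exponents cut $[\gamma_0,1]$ into at most $r$ intervals. In the interior of each, $\Gamma$ is at least the right endpoint. So $\int_0^1(\Gamma(\lambda)-\lambda)\,d\lambda$ is at least half the sum of their squared lengths, which is at least $(1-\gamma_0)^2/(2r)$. By averaging, some $\lambda$ satisfies
$$\Gamma(\lambda)+\Gamma(1-\lambda)\ge1+1/r-2\gamma_0.$$
For this choice, $\|\Pi\Delta\|^2\le81\,\delta^{2+\beta+\beta/r}=81/k$. In either case Lemma III.2 gives $\mathcal E_k(q)\gtrsim\delta^2$.

**Lower bound in (ii).** Put $\eta=(k\log k)^{-1/(2+\beta)}$, $L=\log(1/\eta)$ and $\delta=\eta L$. With $\log_+=\max(\log,0)$, the triple
$$f(s)=g(s)=\eta\log_+(s/\eta),\qquad R(s,t)=\eta\log_+(st/\eta)$$
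is admissible. If $st\ge\eta$, then $s,t\ge\eta$ and the logarithms cancel, so $\Delta=0$. If $st<\eta$, then
$$0\le\Delta=\eta\log\frac{\eta}{\max(s,\eta)\max(t,\eta)}\le\eta\log\frac\eta{st}.$$
The variable $-\log(st)$ has density $\beta^2v\exp(-\beta v)$ on $v>0$. Therefore
$$\|\Pi\Delta\|^2\le\eta^2\,\mathbb E\log_+^2\frac\eta{st}=\eta^{2+\beta}\Big(\frac{2L}\beta+\frac6{\beta^2}\Big)\lesssim\frac1k.\tag{10}$$
Lemma III.2 gives $\mathcal E_k(q)\gtrsim\eta^2L^2$, which is the stated order.

It remains to verify (6). We have $R/(st)=\phi(\log(st/\eta))$, where $\phi(v)=v\exp(-v)\mathbf 1\{v>0\}$. The Fourier transform of $\phi$ is $(1+\mathrm i\vartheta)^{-2}$. Inversion gives
$$\phi(v)=\tfrac12\mathbb E\cos(\Theta v-2\arctan\Theta)$$
for a standard Cauchy variable $\Theta$. With an independent uniform angle $\Xi$, we may thus take
$$\xi_1=\cos(\Theta\log s+\Xi),\qquad \xi_2=\cos\big(\Theta\log(t/\eta)-2\arctan\Theta-\Xi\big).\qquad∎$$

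Because (8) is a sum of $2r-1$ products, one step of (5) costs $O(n+rN)$ operations.

## V. Application – *Consistent Systems*

The theory in [1] assumes a consistent system. Consistency gives the solver extra information, since a row whose tuples are all nearly clean is a nearly exact equation. With enough tuples, this changes neither the one-threshold rate nor the optimal rate.

**Theorem V.1.** *Let $p(\tau)=\tau^\beta$ and $N>2+4/\beta$. Restrict to consistent, strongly local instances. With the best single threshold, the minimax error has order $k^{-1/(1+\beta)}$. With the full rule, it has order $(\log^{1+\beta}k/k)^{2/(2+\beta)}$.*

*Proof.* Theorem IV.1 supplies the upper bounds. For the lower bounds we use only the first coordinate of each tuple. The other coordinates are independent signs with coefficient zero, read exactly.

**Construction for the full rule.** Keep $\eta$ and $L$ from the preceding proof. Let $\Lambda$ be the measure $\eta\,d\rho/\rho$ on $[\sqrt\eta,1]$, with total mass $\delta=\eta L/2$. Put
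$$u(s)=\Lambda([0,\eta/s]),\qquad v(t)=\Lambda([0,t])=\tfrac\eta2\log_+(t^2/\eta).$$
Then
$$0\le\delta-u(s)\le s,\qquad 0\le v(t)\le t^2/2,\qquad (u(s)-v(t))_+\le\eta\log_+\frac{\eta}{st}.$$

For white noise $W$ on $[\sqrt\eta,1]$, define
$$X(s)=\eta\int\mathbf 1\{\rho>\eta/s\}\rho^{-3/2}\,dW(\rho),\qquad Y(t)=\int\mathbf 1\{\rho\le t\}\rho^{1/2}\,dW(\rho).$$
Their variances are at most $s^2/2$ and $t^2/2$. Their covariance is $(v(t)-u(s))_+$.

Index the two instances by $\kappa=\pm1$, and set $\kappa_2=\kappa$, $\kappa_3=-\kappa$ and $c_0=1/10$. Let $\zeta_1,\dots,\zeta_N$ be independent standard Gaussians, independent of $W$. Define
$$y=\sum_j\zeta_j,\qquad a_1=\zeta_1+c_0\kappa\delta(\zeta_2-\zeta_3),\qquad a_j=\zeta_j\quad(j\ge2).$$
The system is consistent, with solution $(1,\,1-c_0\kappa\delta,\,1+c_0\kappa\delta,\,1,\dots,1)$. The readings are
$$\begin{aligned}
z_1&=\zeta_1+c_0\kappa\,u(s_1)(\zeta_2-\zeta_3)+\nu_1,\\
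z_j&=\zeta_j-c_0\kappa_jv(s_j)(\zeta_1-\zeta_j)+\nu_j&&(j=2,3),\\
z_j&=\zeta_j+\nu_j&&(j\ge4).
\end{aligned}$$

Each $\nu_j$ is a shared part plus a private part. The shared parts are $\sqrt{c_0}X(s_1)$ for $j=1$, $\kappa_j\sqrt{c_0}Y(s_j)$ for $j=2,3$, and zero otherwise. The private part is a fresh standard Gaussian times a function of $s_j$, chosen so that
$$\operatorname{Var}(\nu_j\mid\mathbf s)=\begin{cases}s_j^2/4-2c_0\kappa_jv(s_j),&j=2,3,\\ s_j^2/4,&\text{otherwise.}\end{cases}$$
The bounds above leave a private variance of at least $s_j^2/10$.

Given $\mathbf s$, each $e_j$ is centered Gaussian with variance at most $0.36s_j^2$, so $\mathbb E[e_j^4\mid\mathbf s]\le s_j^4$. The remaining conditions of Definition III.1 hold because $M^2,B\ge2n$ and $\mu\le1/4$. The noise is strongly local.

**Bounding the divergence.** Given $\mathbf s$, the vector $(z,y)$ is centered Gaussian with some covariance $C_\kappa$. Direct calculation gives $\operatorname{Cov}(z_j,y)=1$ for all $j$. For $j=2,3$ it gives
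$$\operatorname{Var}z_j=1+2c_0^2v(s_j)^2+s_j^2/4,$$
$$\operatorname{Cov}(z_1,z_j)=c_0^2u(s_1)v(s_j)+c_0\kappa_j\big(u(s_1)-v(s_j)\big)_+.$$
These last two covariances, for $j=2$ and $j=3$, are the only ones that depend on $\kappa$.

We claim that $C_\kappa\succeq c_N\max_js_j^2\,I$ for a constant $c_N>0$. Write $z=T\zeta+\nu$. The matrix $T-I$ is supported on the leading $3\times3$ block and has norm at most $\sqrt6c_0<1/4$. So every entry of $d=T^{-T}\mathbf 1$ lies in $[0.4,1.6]$.

For a linear form $\lambda^Tz+\lambda_0y$, put $\lambda'=\lambda+\lambda_0d$. The form equals $\lambda'^TT\zeta+\lambda^T\nu$. For every $j$, its variance is therefore at least
$$\tfrac9{16}\|\lambda'\|^2+\tfrac1{10}s_j^2\lambda_j^2.$$
Since $\lambda_0d_j=\lambda_j'-\lambda_j$, we have $\lambda_0^2\le13(\lambda_j'^2+\lambda_j^2)$. Together with $\lambda=\lambda'-\lambda_0d$, this proves the claim.

By (3), one row has divergence
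$$\mathrm{KL}\lesssim\sum_{j=2,3}\mathbb E\big(u(s_1)-v(s_j)\big)_+^2\cdot\mathbb E\Big[\big(\max_{i\ne1,j}s_i\big)^{-4}\Big].\tag{11}$$
The maximum has distribution function $\tau^{(N-2)\beta}$, so the last factor is finite when $(N-2)\beta>4$. By (10), $\mathrm{KL}\lesssim1/k$. The two solutions are a distance of order $\eta L$ apart, and (2) proves the bound for the full rule.

**One threshold.** Fix $\tau\in(0,1]$ and put $p=\tau^\beta$. Repeat the construction with
$$\delta=\min\{1,1/(p\sqrt k)\},\qquad u\equiv\delta,\qquad v\equiv0,\qquad X=Y=0.$$
Reveal the levels, which can only help the solver. The observed covariance is a principal submatrix of $C_\kappa$, so it obeys the same eigenvalue bound. Entry $(1,j)$ is present only when $s_1,s_j\le\tau$. The argument for (11) now gives $\mathrm{KL}\lesssim\delta^2p^2\le1/k$. Hence the error is $\gtrsim\delta^2$.

For a second pair of instances, let $m=2^{-1/\beta}\tau$ be the median retained level. Let $y$ be a uniform sign and $a_1=(1+\kappa m/4)y$. All other coordinates are independent signs, read exactly. Set
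$$z_1=\begin{cases}(1+\kappa m/4)y,&s_1\le m,\\(1-\kappa m/4)y,&s_1>m.\end{cases}$$
These instances are consistent and strongly local, with $|e_1|\le s_1$. In both, a retained reading equals $(1\pm m/4)y$ with equal probabilities, so the observed laws are identical. The solutions differ by at least $m/2$. By (2), the error is $\gtrsim\tau^2$.

Combining the two pairs, every threshold has error
$$\gtrsim\ \tau^2+\min\{1,\tau^{-2\beta}/k\}\ \ge\ k^{-1/(1+\beta)}.\qquad∎$$

## VI. Conclusions

For local noise with independent reported levels, the trade-off between noise and missingness is given, up to constants, by the convex program $\Phi_k$. After a single threshold has produced a mask, no solver improves on $\ell$-tuple mSGD by more than a constant in the worst case. For power-law levels, each additional threshold improves the exponent, and logarithmically many reach the best rate of any method.

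Our constants are not optimized in the dimension or the conditioning. The lower bounds concern streams of new rows, and we assume the law of the levels is known. For consistent systems, we have not determined the rates when $N\le2+4/\beta$, or for a fixed number $r\ge2$ of thresholds. We have not tested whether the locality assumption fits glucose monitoring data.
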